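# The nested gradient method is nearly optimal among deterministic methods for two-sided Polyak–Łojasiewicz saddle point problems in the max and spectral norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the complexity of smooth saddle point problems with the two-sided Polyak–Łojasiewicz (PL) condition. For condition numbers $\kappa_1\ge\kappa_2$, the nested gradient method needs about $\kappa_1\kappa_2^2$ gradient evaluations. In the Euclidean norm, proximal regularization is known to lower this to about $\kappa_1\kappa_2$. We show that no such improvement exists when smoothness and the PL condition are measured in the max norm or the spectral norm. Suppose that the dimension exceeds a fixed polynomial in $\kappa_1$ and that $\kappa_2$ exceeds a fixed polylogarithm of $\kappa_1$. Then every deterministic first-order method needs $\kappa_1\kappa_2^2$ queries, up to logarithmic factors, to reduce the error by a constant factor. Nested steepest descent with two computable stopping rules attains this bound, up to logarithmic factors, in every norm. A corresponding result holds for stationary points under the one-sided PL condition.

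## 1. Problem statement

Let $X$ and $Y$ be finite-dimensional normed spaces with dual norms $\|\cdot\|_*$. We consider the problem $\min_x\max_y f(x,y)$ and write
$$g(x)=\sup_y f(x,y),\qquad h(y)=\inf_x f(x,y),\qquad g^*=\inf_x g(x).$$
We assume the two-sided PL condition
$$\|\nabla_xf(x,y)\|_*^2\ge2\mu_1\big(f(x,y)-h(y)\big),\qquad \|\nabla_yf(x,y)\|_*^2\ge2\mu_2\big(g(x)-f(x,y)\big).\tag{1}$$
We also assume that each partial gradient $\nabla\in\{\nabla_x,\nabla_y\}$ satisfies
$$\|\nabla f(x,y)-\nabla f(x',y')\|_*\le L\big(\|x-x'\|+\|y-y'\|\big).\tag{2}$$

Put $\kappa_i=L/\mu_i\ge1$ and $\kappa=\min(\kappa_1,\kappa_2)$. Let $\Delta=g(0)-h(0)$ be the initial duality gap.

A query at $(x,y)$ returns $f$, $\nabla_xf$ and $\nabla_yf$. A deterministic method chooses each query, and its output, as an arbitrary function of the previous answers. It may know $L,\mu_1,\mu_2$ and $\Delta$.

## 2. Examples of the setting considered

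For a functional $s$, let $s^\#$ be a vector with $\|s^\#\|=\|s\|_*$ and $\langle s,s^\#\rangle=\|s\|_*^2$. A gradient step in the given norm follows $(\nabla f)^\#$.

### 2.1. Example 1

In $\ell_\infty^d$ we have $s^\#=\|s\|_1\operatorname{sign}(s)$. This gives the sign gradient method, analysed under the PL condition in [7].

### 2.2. Example 2

For $d\times d$ matrices with the spectral norm, $s^\#$ is the polar factor of $s$ times its nuclear norm. This step underlies methods of the Muon type, which have also been studied under the PL condition [13].

### 2.3. Example 3

Call a linear map $A:X\to X_0$ *admissible* if $\frac12\|s\|_*\le\|A^*s\|_*\le\|s\|_*$ for all $s$. Such a map is onto and has norm at most one.

Let $f_0$ satisfy (1) and (2) on $X_0\times Y_0$, and let $A,B$ be admissible. By the chain rule, $f_0(Ax,By)$ satisfies (1) and (2) with constants $\mu_1/4$, $\mu_2/4$ and $L$. The values $\Delta$ and $g^*$ do not change.

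The map taking a matrix to its diagonal, from the spectral norm to $\ell_\infty^d$, has an isometric adjoint. Hence lower bounds for Example 1 also hold for Example 2.

## 3. Aim of the paper

Muratidi and Stonyakin [1], building on [2], gave stopping rules for the nested gradient method in the Euclidean case. Their total estimate has order $\kappa_1\kappa_2^2$ up to logarithms, as does the estimate for alternating descent–ascent [3, 5]. They describe the estimates for this method as unimprovable in general, but give no lower bound.

In the Euclidean norm other methods do better. Chen, Yao and Luo [5] obtained $\tilde O(\kappa_1\kappa_2)$ by proximal regularization. Under the one-sided PL condition, a related idea lowers the cost of an $\varepsilon$-stationary point from $\tilde O(\kappa_2^2L\Delta/\varepsilon^2)$ [4] to $O(\kappa_2L\Delta/\varepsilon^2)$ [6]. Pan and Li [9] proved that the latter bound is optimal for deterministic methods. Theirs is the closest earlier lower bound.

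For PL minimization, no norm is harder than the Euclidean one. Steepest descent has complexity linear in the condition number in every norm, and this is optimal already in the Euclidean case [8].

Our aim is to show that saddle point problems behave differently. In the max and spectral norms their deterministic complexity is
$$\kappa_1\kappa_2\min(\kappa_1,\kappa_2)$$
up to logarithmic factors, provided that the dimension is polynomially large and $\kappa$ is at least polylogarithmic in $\kappa_1\kappa_2$. So in these norms the estimate of [1] is essentially the true complexity, once the better conditioned variable is placed in the inner loop. Precise statements are collected in Section 6.

The upper bound in Section 4 adapts the Euclidean arguments of [1, 3]. The contribution of the paper is the lower bound of Section 5. It uses three known ideas:

- a smoothed maximum of shifted coordinates, which is hard for convex minimization in $\ell_\infty$ [10];
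- chain functions together with a resisting oracle [11];
- entropy regularization and Moreau-type envelopes.

The new ingredients are a multiscale inner problem that reveals nearly tied coordinates one at a time, and a way to join two copies of it so that both inequalities (1) hold globally.

## 4. The gradient method with inexact information and its stopping rules in an arbitrary norm

At the current point put $G_x=\|\nabla_xf\|_*$ and $G_y=\|\nabla_yf\|_*$. Let $L_g=L+2L^2/\mu_2$, so that $3L\le L_g\le3L\kappa_2$. The inner and outer steps are
$$y^+=y+\tfrac1L(\nabla_yf)^\#,\qquad x^+=x-\tfrac1{L_g}(\nabla_xf)^\#.\tag{3}$$
Here $\nabla_xf$ serves as an inexact gradient of $g$. We use two stopping rules:
$$16L_gG_y^2\le\mu_2G_x^2,\tag{4}$$
$$\mathcal E:=\frac{G_x^2}{2\mu_1}+\frac{G_y^2}{2\mu_2}\le\varepsilon.\tag{5}$$
The method starts at the origin and terminates when (5) holds. Otherwise it takes an outer step if (4) holds, and an inner step if not. By (1), $g(x)-h(y)\le\mathcal E$.

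Consider $U=(g-g^*)+\frac14(g-f)$. We have $0\le U\le\frac54\mathcal E$, and initially $U\le\frac54\Delta$.

For an outer step, (1), (2) and (4) give
$$g(x^+)\le f(x^+,y)+\frac{\|\nabla_yf(x^+,y)\|_*^2}{2\mu_2}\le f(x,y)-\frac{G_x^2}{2L_g}+\frac{G_y^2}{\mu_2}\le g(x)-\frac{7G_x^2}{16L_g},$$
while $f(x^+,y)\ge f(x,y)-7G_x^2/(6L_g)$. An inner step raises $f$ by at least $G_y^2/(2L)$. Therefore
$$U-U^+\ge\frac{G_x^2}{4L_g}\ \text{ (outer step)},\qquad U-U^+\ge\frac{G_y^2}{8L}\ \text{ (inner step)}.\tag{6}$$
If (4) holds, then $\mathcal E\le G_x^2/\mu_1$. If it fails, then $\mathcal E\le25\kappa_1\kappa_2G_y^2/\mu_2$. In both cases
$$U-U^+\ge\frac{\mathcal E}{200\kappa_1\kappa_2^2}.\tag{7}$$

## 5. A hard problem

Throughout this section $N=2^n$ exceeds an absolute constant, and $C$ and $c$ denote positive absolute constants. We write $A\lesssim B$ for $A\le n^CB$. Unlabelled norms are Euclidean.

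Dots denote derivatives along a line, with second derivatives taken almost everywhere. By polarization, a bound on all such second derivatives bounds the Lipschitz constant of the gradient up to an absolute factor.

We fix three scalar functions.

- $\chi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $\psi$ is smooth, odd, nondecreasing and concave on $[0,\infty)$. It is the identity on $[-4,4]$ and constant on $[5,\infty)$.
- $H(t)$ equals $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-\frac12$ for $t\ge1$.

The idea is as follows. The minimizing player must lower the largest of $N$ numbers spaced $1/N$ apart. The maximizing player distributes weight over these numbers. The weights are squares of its variables, which gives smoothness in the max norm, but leaves no gradient at zero weight. We restore the gradient with copies of the weight vector at geometrically decreasing scales. The smallest copy opens only one new coordinate at a time.

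### 5.1. The inner subproblem

Let $\mathcal D$ be the open convex set of pairs $(z,e)\in\ell_\infty^N\times\ell_\infty^N$ for which the sequence $z_j-e_j$ is strictly decreasing.

In Step 1 we choose a power of two $\Lambda$ with $n^2\le\Lambda\lesssim1$, and set $\delta=\Lambda^{-3}$. For each $\theta=2^{-K}\in[N^{-2},\Lambda^{-4}]$ we construct a function $W_\theta(z,e,q)$ on $\mathcal D\times\mathbb R^{(K+1)\times N}$ with the following properties.

**(W1)** The gradient of $W$ has Lipschitz constant $\lesssim1$. At each point there is $\zeta$ with $\|\zeta\|\le2$ such that $\nabla_qW=16\Lambda(q-\zeta)$ and $\big|W-8\Lambda\|q-\zeta\|^2\big|\le C$.

**(W2)** Suppose that $e_j$ and the column $q_{\cdot j}$ vanish for all $j\ge j_0$. Then the derivatives of $W$ in $z_j$, $e_j$ and $q_{\cdot j}$ vanish for all $j>j_0$.

Whenever $|\max_jz_j|\le\delta$, there is a number $W^*(z)\le\inf_qW$ with $|W^*|\le3\delta$, and three more properties hold.

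**(W3)** If $W\ge5\delta$, then $W\lesssim\|\nabla_qW\|^2$.

**(W4)** If consecutive terms of $z-e$ differ by at least $\theta^2$, then $W-W^*\lesssim\|\nabla_qW\|^2/\theta$.

**(W5)** There is $\varpi\ge0$ with $\|\varpi\|_1\le3$ and $\|\nabla_zW+8\varpi\|_1+\|\nabla_eW\|_1\le1/\Lambda$. If $W\le\Lambda^{-2}$, then $\sum_{j:z_j\ge-6}\varpi_j\ge1/16$.

**Definition.** Let $r_l=2^{-l}$ for $0\le l\le K$. Write the rows of a matrix $\zeta$ as $\zeta_l=r_l\xi_l$, and put
$$\mathcal K=\{\zeta:\ \xi_l\ge0,\ \|\xi_l\|\le1\text{ for all }l\}.$$
With $\xi_{-1}=0$, define
$$s_l=\xi_l+\delta\xi_{l-1},\quad \pi_{lj}=r_ls_{lj}^2,\quad \pi_j=\sum_l\pi_{lj},\quad \hat\pi_j=\exp(z_j/\theta),\quad \rho_j=\theta\ln\frac{\hat\pi_j}{\pi_j}.$$
Here $\pi$ is the current weight and $\hat\pi$ is the desired weight. We set $\rho_j=+\infty$ if $\pi_j=0$. On $\mathcal K$ we have $\sum_j\pi_j\le2.5$, hence $\rho_j\ge z_j-\theta$.

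Put $\nu_{l1}=0$, and $\nu_{lj}=\chi(2-|e_{j-1}|/r_l)\,\chi(2-|e_j|/r_l)$ for $j\ge2$. Define gates $\gamma$ and amplitudes $\beta$ by
$$\gamma_{lj}=\chi(z_j/r_l-5)(1-\nu_{lj}),\qquad\beta_{lj}=1\qquad(l<K),$$
$$\gamma_{Kj}=\chi(\rho_j/\theta-4)\big(1-\nu_{Kj}\,\chi(\rho_{j-1}/\theta-5)\big),\qquad\beta_{Kj}=\sqrt{\hat\pi_j/(\hat\pi_j+\theta)}.$$
Let $v_{lj}=\beta_{lj}\gamma_{lj}^{\,n+2}$, $k_l=v_l/\sqrt{1+\|v_l\|^2}$ and $\psi_l(t)=r_l\psi(t/r_l)$. Set
$$\Phi(z,e,\zeta)=\sum_{l,j}\pi_{lj}\big(\psi_l(\rho_j)+\theta\big)+\delta\sum_lr_l^2\langle k_l,\xi_l\rangle.\tag{8}$$
Finally, with $\mathcal P(t)=t/8+\Lambda t^2$, let
$$F(z,e,q)=\min_{t\in\mathbb R}\max_{\zeta\in\mathcal K}\Big\{\Phi(z-t\mathbf 1,e,\zeta)+\mathcal P(t)-\Lambda\|\zeta-q\|^2\Big\},\qquad W=-8F.\tag{9}$$

The definitions imply that on $\mathcal K$
$$\gamma_{lj}\ne0\ \Longrightarrow\ \rho_j\ge4r_l\ \text{ and }\ \xi_{lj}\le2\beta_{lj}.\tag{10}$$
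For $l=K$ the second inequality follows from $\xi_{Kj}^2\le\min(1,\pi_j/\theta)$ and $\pi_j\le\hat\pi_j$.

**Step 1: smoothness.** The estimates for $\Phi$ below are uniform in $\delta\le1/10$ and $K\le2n$. Near a point with $\pi_j=0$, every function of $\rho_j$ in (8) is constant, so $\Phi$ is smooth.

Take a line through a point of $\mathcal D\times\mathcal K$ with $\|\dot z\|_\infty,\|\dot e\|_\infty,\|\dot\zeta\|\le1$. Let $d_j$ be the joint norm of columns $j-1$ and $j$ of $\dot\zeta$, so that $\sum_jd_j^2\le2$. From $|\dot s_{lj}|\le2d_j/r_l$ and $s_{lj}^2\le\pi_j/r_l$ we get
$$|\dot\pi_{lj}|\le4s_{lj}d_j,\quad|\ddot\pi_{lj}|\le\frac{8d_j^2}{r_l},\quad|\dot\rho_j|\le1+Cd_j\sqrt{\theta/\pi_j},\quad|\ddot\rho_j|\le\frac{Cd_j^2}{\pi_j}.$$
Since $|\psi_l|\le5r_l$, $|\psi_l'|\le1$ and $|\psi_l''|\le C/r_l$, the $(l,j)$ term of the first sum in (8) has second derivative at most $C(d_j^2+s_{lj}^2)$ in absolute value. The total is at most $Cn$.

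The derivatives of $\gamma_{Kj}$ involve those of $\rho_i$, $i\in\{j-1,j\}$, only where $\rho_i\le6\theta$. For $i=j-1$ this also requires $|e_{j-1}|,|e_j|\le2\theta$, and then $z_{j-1}\ge z_j-4\theta$. In either case $\pi_i\ge c\hat\pi_j\ge c\theta\beta_{Kj}^2$. Hence, for every level $l$ (we drop this index),
$$r|\dot\gamma_j|\le C(1+d_j/\beta_j),\qquad r^2|\ddot\gamma_j|\le C(1+d_j/\beta_j)^2.$$
Using $\gamma^n\le4\gamma^{n+2}+1/N$, we obtain
$$r|\dot v_j|\lesssim v_j+\tfrac1N+d_j,\qquad r^2|\ddot v_j|\lesssim v_j+\tfrac1N+d_j^2/\beta_j.$$
Both derivatives vanish where $\gamma_j=0$. Elsewhere $v_j+\xi_j\le3\beta_j$ by (10).

It follows that for $i=0,1,2$ the $i$-th derivatives of $\langle v,\xi\rangle$ and of $1+\|v\|^2$ are $\lesssim r^{-i}(1+\|v\|)$ and $\lesssim r^{-i}(1+\|v\|^2)$ respectively. So the $i$-th derivative of $\langle k,\xi\rangle$ is $\lesssim r^{-i}$.

Thus the second sum in (8) has second derivatives $\lesssim1$, and its $(z,e)$-gradient has $\ell_1$-norm $\lesssim\delta$. Its partial derivative in $\pi_i$ is $\lesssim\delta\theta$, because where $\gamma_{Kj}\neq0$
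$$\Big|\frac{\partial v_{Kj}}{\partial\pi_i}\Big|\lesssim\frac1{\theta\beta_{Kj}},\qquad\Big|\frac{\partial\langle k_K,\xi_K\rangle}{\partial v_{Kj}}\Big|\le\xi_{Kj}+v_{Kj}\le3\beta_{Kj}.$$

We now fix $\Lambda$ so that the Hessian of $\Phi$ has norm at most $\Lambda$, and the two first-order quantities just estimated are at most $\Lambda\delta$ and $\Lambda\delta\theta$.

The expression in (9) is then $\Lambda$-strongly convex in $t$ and $\Lambda$-strongly concave in $\zeta$. Its unique saddle point $(t,\zeta)$ is a $C$-Lipschitz function of $(z,e,q)$, and
$$\nabla_{z,e}F=\nabla_{z,e}\Phi,\qquad\nabla_qF=2\Lambda(\zeta-q).$$
Unless stated otherwise, all quantities are from now on evaluated at $(z-t\mathbf1,e,\zeta)$.

Put $\varpi_j=\sum_l\pi_{lj}\psi_l'(\rho_j)$. This is the $z$-gradient of the first sum in (8), which gives the first part of (W5). Optimality in $t$ gives
$$\big|\,\|\varpi\|_1-\tfrac18-2\Lambda t\,\big|\le\Lambda\delta.\tag{11}$$
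In particular $|t|\le2/\Lambda$. Since $|\Phi|\le C$, (W1) follows.

**Step 2: optimality in $\zeta$.** The gradient $G=\nabla_\zeta\Phi$ has entries
$$G_{lj}=2A_{lj}s_{lj}+\delta A_{l+1,j}s_{l+1,j}+\delta r_lk_{lj},\qquad A_{lj}=\psi_l(\rho_j)+A_j^0.\tag{12}$$
The middle term is absent for $l=K$. The number $A_j^0$ is $\theta(1-\varpi_j/\pi_j)$, read as $\theta$ if $\pi_j=0$, plus the derivative of the second sum of (8) in $\pi_j$.

We have $|A_j^0|\le2\theta$, and $A_j^0=0$ if $|\rho_j|\le4\theta$. So $A_{lj}$ lies between $\frac12\psi_l(\rho_j)$ and $\frac32\psi_l(\rho_j)$. Concavity gives $|\psi_l|\le|\psi_{l-1}|$, and hence $A_{lj}\le A_{l-1,j}$ when $\rho_j>0$.

The optimality conditions provide multipliers $\lambda_l\ge0$, with $\lambda_l=0$ unless $\|\xi_l\|=1$, such that
$$(\nabla_qF)_{lj}\ge G_{lj}-\lambda_l\xi_{lj},\qquad\text{with equality if }\xi_{lj}>0.\tag{13}$$
Let $\Gamma=\|\nabla_qF\|$. The columns of $G$ with $\rho_j>0$ are nonnegative. The other columns are nonpositive, by (10). Checking (13) entry by entry therefore gives
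$$\|G_l^+-\lambda_l\xi_l\|\le\Gamma,\qquad\|\psi_l(\rho)\,\xi_l\,1_{\rho\le0}\|\le\Gamma.\tag{14}$$
Here $G_l^+$ is the positive part of row $l$, and products of vectors are entrywise.

**Step 3: proof of (W2).** Let $j\ge j_0$. Multiply (13) by $\zeta_{lj}$, sum over $l$, and use $|A_{lj}|\le7r_l$. Since $\Lambda$ is large, this yields
$$\|\zeta_{\cdot j}\|\le\delta\,\|(r_lk_{lj})_l\|.\tag{15}$$

We claim that $\rho_j\ge6\theta$. This is clear if $z_j-t\ge7\theta$. Otherwise $k_{lj}=0$ for all $l<K$, and (15) gives $\pi_j\le4\|\zeta_{\cdot j}\|^2/\theta\le4\delta^2\hat\pi_j$, which proves the claim.

For $j>j_0$ we now have $\nu_{lj}=1$ and $\rho_{j-1}\ge6\theta$. Hence $\gamma_{lj}=0$ for all $l$, and $\zeta_{\cdot j}=0$ by (15). The variables $z_j,e_j$ enter (8) only through terms multiplied by $\pi_{lj}=0$, and through $v_{lj}$ and $v_{l,j+1}$, whose derivatives vanish. This proves (W2).

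**Step 4: the value $W^*$ and (W5).** From now on $Z=\max_jz_j$ satisfies $|Z|\le\delta$. Put
$$F^*=\min_{t'}\Big\{\theta\sum_j\exp\frac{z_j-t'}{\theta}+\mathcal P(t')\Big\},\qquad W^*=-8F^*.$$
The signs of the derivative at the endpoints show that the minimizer $t^*$ lies in $[Z,Z+\theta\ln(10N)]$. So $|F^*-\mathcal P(Z)|\le Cn\theta$, and $|W^*|\le3\delta$.

We check that at the point $z-t^*\mathbf1\le0$ we have $\Phi\le\theta\sum_j\hat\pi_j$ on all of $\mathcal K$. There $k_l=0$ for $l<K$. Also
$$\psi_l(\rho)+\theta\le(\rho+\theta)_+\le\theta\exp(\rho/\theta),$$
with a spare factor $\frac12$ when $\rho\ge4\theta$. By (10), this spare factor absorbs the term $\delta\theta^2k_{Kj}\xi_{Kj}\le2\delta\theta\hat\pi_j$.

Strong convexity of the outer problem in (9) now gives
$$F+\tfrac\Lambda2(t-t^*)^2\le F^*.$$
In particular $W\ge W^*$. If $W\le\Lambda^{-2}$, then $|t|\le2\Lambda^{-3/2}$, and (11) gives $\|\varpi\|_1\ge1/10$. A column with $z_j<-6$ and $\varpi_j>0$ has $\rho_j\ge-5$, hence $\varpi_j\le\pi_j\le\exp(-1/(2\theta))\le N^{-2}$. This proves (W5).

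**Step 5: the multipliers are small.** First suppose that $\|\xi_0\|=1$. The columns with $\xi_{0j}^2\ge1/(4N)$ carry at least $3/4$ of $\|\xi_0\|^2$, and on them $\rho_j\le Z-t+\theta\ln(4N)\le1$.

- If $t\ge1/(10\Lambda)$, all these columns have $\rho_j\le-1/(20\Lambda)$.
- If $t<1/(10\Lambda)$, then $\|\varpi\|_1\le1/2$ by (11). So those among them with $\rho_j<-4$ carry at least $1/4$ of $\|\xi_0\|^2$.

In both cases (14) gives $\Gamma\gtrsim1$. Then (W3) and (W4) follow from $|F|\le C+\Gamma^2$. We may therefore assume that $\lambda_0=0$.

Let $G_{\max}=\max_l\|G_l^+\|$. We claim that $\Gamma\ge\delta G_{\max}/100$. Suppose not. By (14), every $\lambda_l$ is at most $2G_{\max}$, and some $\lambda_l$ is at least $0.9G_{\max}$. Put $\eta=1/(4K)$. We show that for $l\ge1$
$$\lambda_l\ge G_{\max}/2\ \Longrightarrow\ \lambda_{l-1}\ge(1-\eta)\lambda_l.\tag{16}$$

Let $J=\{j:2A_{lj}\ge(1-\eta)\lambda_l\}$. Outside $J$, formula (12) gives
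$$G_l^+\le(1-\eta)\lambda_l\xi_l+\delta G_{l-1}^++\tfrac\delta2G_{l+1}^++\delta r_lk_l.$$
If $k_{lj}\ne0$ for some $j\notin J$, then $4r_l\le2A_{lj}\le2G_{\max}$ by (10). So the last three terms have total norm at most $2\delta G_{\max}$ outside $J$. By (14),
$$\eta\lambda_l\|\xi_l1_{J^c}\|\le3\delta G_{\max}.$$
Since $\|\xi_l\|=1$, it follows that $\|\xi_l1_J\|\ge1/2$.

On $J$, formula (12) gives
$$G_{l-1,j}\ge(1-\eta)\lambda_l\big(\xi_{l-1,j}+\tfrac\delta2\xi_{lj}\big).$$
If $\lambda_{l-1}<(1-\eta)\lambda_l$, then (14) would give $\Gamma\ge3\delta G_{\max}/32$. This proves (16).

Since $(1-\eta)^K\ge3/4$, iterating (16) leads to $\lambda_0>0$, a contradiction. So $G_{\max}\lesssim\Gamma$. Together with (12), (14) and $|\psi_l|\le|\psi_{l-1}|$, this gives
$$\|\psi_l(\rho)s_l\|\lesssim\Gamma,\qquad r_l\|k_l\|\lesssim\Gamma\qquad(0\le l\le K).\tag{17}$$

**Step 6: proof of (W3).** Suppose that $Z-t\ge20\theta$. Choose $l<K$ with $10r_l\le Z-t<20r_l$. Let $z_j=Z$, and let $i\le j$ be the largest index with $\nu_{li}=0$. If $i<j$, then $|e_i|,|e_j|\le2r_l$, so $z_i\ge z_j-4r_l$. In either case $\gamma_{li}=1$, hence $\|k_l\|\ge1/2$, and (17) gives $Z-t\lesssim\Gamma$.

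By convexity, $\mathcal P(Z)-\mathcal P(t)\le(Z-t)_+$. By (17), $-\Phi\le\sum_lr_l\|s_l\|\,\|\psi_l(\rho)s_l\|\lesssim\Gamma$. Hence in all cases
$$F^*-F\le Cn\theta+n^C(\Gamma+\Gamma^2).\tag{18}$$
So $W\le4\delta+n^C(\Gamma+\Gamma^2)$. If $W\ge5\delta$, this forces $\Gamma\gtrsim1$, and (W3) follows.

**Step 7: proof of (W4).** If $\|v_K\|\ge1/2$, then $\Gamma\gtrsim\theta$ by (17), and (18) suffices. Otherwise we use
$$F^*-F\le\sum_j\Big[\theta\hat\pi_j-\sum_l\pi_{lj}\big(\psi_l(\rho_j)+\theta\big)\Big]+\Gamma^2.$$

For $\rho<5\theta$ we have $\theta\exp(\rho/\theta)-\theta-\psi_l(\rho)\le C\psi_l(\rho)^2/\theta$. By (17), the columns with $\rho_j<5\theta$ therefore contribute $\lesssim\Gamma^2/\theta$.

A column with $\rho_j\ge5\theta$ contributes at most $\theta\hat\pi_j$. If it has $\gamma_{Kj}<1$, then $\nu_{Kj}>0$ and $\rho_{j-1}>5\theta$. Stepping back in this way, we reach an index $i\le j$ with $\gamma_{Ki}=1$. The spacing assumption gives
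$$\hat\pi_j\le\exp\big(4-(j-i)\theta\big)\hat\pi_i.$$
Also $\hat\pi_i\le2\theta v_{Ki}^2$, because $\beta_{Ki}=v_{Ki}\le1/2$. Summing the geometric series, these columns contribute at most $C\theta\|v_K\|^2\lesssim\Gamma^2/\theta$. This proves (W4).

### 5.2. The outer subproblem

Let $a,b$ be powers of two with $1\le a,b\le N\le ab^2$. Put $R=\Lambda^3$, $c_j=5-j/N$ and $m(u)=\max_j(c_j-u_j)$ for $u\in\ell_\infty^N$. Let $\partial$ denote the derivative in $u$ along $\mathbf1$.

We construct a function $T=T_{a,b}(u,q)$, where $q$ is a matrix with $N$ columns and $\lesssim1$ rows, with the following properties.

**(T1)** Along lines with $a\|\dot u\|_\infty^2\le1$ and $b\|\dot q\|^2\le1$, we have $|\ddot T|\lesssim1$ and $\dot T^2\lesssim1+|T|$.

**(T2)** If $u_j$ and $q_{\cdot j}$ vanish for all $j\ge j_0$, then the derivatives of $T$ in these variables vanish for all $j>j_0$.

**(T3)** The maximum $T^*(u)=\max_qT$ is within $0.1$ of $\sigma(m(u))$, where $\sigma$ is defined below. Moreover, $T^*-T\lesssim\|\nabla_qT\|^2$.

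**(T4)** Always $|\partial T|\le2$. If $T\ge0$ and $m\le10$, then $-\partial T\ge c/n$. On $\{m\le-R-1\}$ the function $T$ does not depend on $u$.

**(T5)** There is a quadratic form $P$ with $\|q\|^2\le P(q)\le b\|q\|^2$ such that $\langle\nabla_qT,q\rangle\le-1$ when $P\ge\Lambda^5$, and $T\ge-\Lambda^7$ when $P\le\Lambda^5+1$.

**Definition.** Let $\sigma$ be smooth with $0\le\sigma'\le1$ and $|\sigma''|\le C$. Let it be the identity on $[-R,10]$ and constant on each of $(-\infty,-R-1]$ and $[11,\infty)$. Put
$$w_j=\sigma(c_j-u_j),\qquad e_j=w_j-c_j,\qquad D_i=2^i/a\quad(0\le i\le I),$$
where $D_I=R/8$. Then $I+1\le2n$. With $\tau=\delta D_0/2$, let
$$M(u)=\frac\tau n\ln\sum_j\exp\Big(\frac n\tau\big(w_j-\tau\tanh(e_j/\tau)\big)\Big).$$
We have $|M-\sigma(m)|\le\delta D_0$ and $0\le-\partial M\le1$. The Hessian of $M$ is $\lesssim a$, and its derivative in $u_j$ vanishes when $u_j=0$.

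Write $q=(q_0,\dots,q_I)$. Put $b_0=b$, $b_i=1$ for $i\ge1$, and $\theta_i=\Lambda^{-4}/b_i$. Define
$$V_i=D_i\,W_{\theta_i}\Big(\frac{w-M\mathbf1}{D_i},\ \frac e{D_i},\ \sqrt{b_i/D_i}\;q_i\Big).$$
The first two arguments lie in $\mathcal D$, and the first has maximum entry in $[-\delta,\delta]$. For $i=0$ the spacing in (W4) equals $a/N\ge b^{-2}\ge\theta_0^2$. This is the only place where we use $N\le ab^2$.

The copies with $i\ge1$ keep the gradient in $u$ large when $q$ is far from optimal. To combine them, let $H_i(t)=5\delta D_i\,H\big(t/(5\delta D_i)-1\big)$. Then
$$H_i(t)\le H_i'(t)^2\,t\le4H_i(t),\qquad t\le H_i(t)+8\delta D_i.\tag{19}$$
Let $\vartheta:\mathbb R\to[0,1]$ be smooth, supported in $[\frac12,3]$ and equal to $1$ on $[1,2]$. With $S_i=D_i/(4\Lambda^2)$ and a small absolute constant $c_*>0$, define
$$S=V_0+\sum_{i\ge1}H_i(V_i),\qquad V=S+c_*\sum_{i\ge1}\vartheta(S/S_i)V_i,\qquad T=M-\frac V{200n}.$$

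By (19), $-3\delta D_i\le V_i\le S+11\delta D_i$. So $|V_i|\le4S_i$ whenever $S\le3S_i$. At most three of the factors $\vartheta(S/S_i)$ are nonzero at once. For small $c_*$ it follows that $V=S$ when $S\le S_0$, and $|V-S|\le S/2$ otherwise.

For the same reason, the derivatives $\omega_i$ of $V$ as a function of $(V_0,\dots,V_I)$ satisfy
$$\tfrac12\le\omega_0\le2,\qquad\tfrac12H_i'(V_i)\le\omega_i\le2\ \ (i\ge1),\qquad\omega_i\ge c_*\ \text{ if }S_i\le S\le2S_i.\tag{20}$$

**Proof of (T1).** By (W1) and (W5), $|\ddot V_i|\lesssim1$ and $\dot V_i^2\lesssim D_i+|V_i|$. The function $H_i''\lesssim1/D_i$ is supported where $V_i\le D_i$, so $|\ddot S|\lesssim1$. By (19), $\dot S^2\lesssim D_0+|S|$.

On the support of $\vartheta(S/S_i)$ we thus have $\dot S^2,\dot V_i^2,|V_i|\lesssim S_i$. Hence $|\ddot V|\lesssim1$. The bound on $\dot T$ follows from (20).

**Proof of (T2).** This follows from (W2) and the vanishing of the derivative of $M$ in $u_j$ at $u_j=0$.

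**Proof of (T3).** Let $V_0^*=D_0W^*$. Then $0\le V-V_0^*\le2(S-V_0^*)$. By (W3), (W4), (19) and (20),
$$\|\nabla_qV\|^2=\sum_i\omega_i^2\,b_iD_i\|\nabla_qW_{\theta_i}\|^2\gtrsim(V_0-V_0^*)+\sum_{i\ge1}H_i'(V_i)^2V_i\ge S-V_0^*.$$
By (W1), $V$ is coercive in $q$. So its minimum is attained and equals $V_0^*$, which gives (T3).

**Proof of (T4).** Put $\sigma_j'=\sigma'(c_j-u_j)$. By (W5), $|\partial V_i|\le25$ and
$$\partial V_i\ge8\langle\varpi^{(i)},\sigma'\rangle-24|\partial M|-1/\Lambda.$$
Since $\sum_i\omega_i\le4n$, we get $|\partial T|\le2$ and
$$-\partial T\ge\frac1{200n}\Big(8\sum_i\omega_i\langle\varpi^{(i)},\sigma'\rangle-\frac{4n}\Lambda\Big).$$

Suppose that $T\ge0$ and $m\le10$. Then $M\ge-1$ and $S\le Cn\le2S_I$. Take $i=0$ if $S\le2S_0$, and otherwise take $i$ with $S_i\le S\le2S_i$. For this index, $\omega_i\ge c_*$ and $V_i\le\Lambda^{-2}D_i$.

Every coordinate with $w_j\ge M-6D_i$ has $\sigma_j'=1$. So (W5) gives $\langle\varpi^{(i)},\sigma'\rangle\ge1/16$, and $-\partial T\ge c/n$. Finally, $w$ is constant on $\{m\le-R-1\}$.

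**Proof of (T5).** Put $P_i=b_i\|q_i\|^2$ and $P=\sum_iP_i$. By (W1),
$$\langle\nabla_{q_i}V_i,q_i\rangle\ge8\Lambda(P_i-4D_i),\qquad V_i\le C\Lambda(P_i+D_i).$$
The second inequality gives the bound $T\ge-\Lambda^7$. If $P\ge\Lambda^5$, then some $P_i\ge\Lambda^4$. For this index (W1) gives $V_i\ge D_i$, so $\omega_i\ge\frac12$. Hence $\langle\nabla_qV,q\rangle\ge4\Lambda^5-C\Lambda R\ge200n$.

### 5.3. The final construction

Let $a,b\ge1$ be powers of two, and let $N=ab\min(a,b)$. We use two copies of the previous function:
$$T=T_{a,b}(u,q),\qquad\bar T=T_{b,a}(\bar u,\bar q).$$
A bar always refers to the second copy. The players control $x=(u,\bar q)$ and $y=(\bar u,q)$. We put $\|x\|=\max(\|u\|_\infty,\|\bar q\|)$, and similarly for $y$.

We need four auxiliary functions.

- Let $\alpha_0(u)=\frac1{10n}\ln\sum_j\exp(10n(c_j-u_j))$ and $\alpha=\alpha_0-H(\alpha_0-11)$. Then $m\le\alpha_0\le m+0.1$, $\alpha\le11.5$ and $\partial\alpha\le0$. If $m\le10$, then $\alpha=\alpha_0$ and $\partial\alpha=-1$.
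- Let $Q(u)=\Lambda\|(-u-\mathbf1)_+\|_n^2$. Its Hessian in $\ell_\infty^N$ is $\lesssim1$, and $-\partial Q\ge2\sqrt{\Lambda Q}$. We have $Q=0$ if $m\le5$, $Q\lesssim1$ if $m\le10$, and $Q\ge16\Lambda$ if $m>10$.
- Let $\varphi(t)=-R-2+(R+14)\chi(t-3)$. It equals $-R-2$ for $t\le3$ and $12$ for $t\ge4$.
- Let $\Psi(t)=H(2-t)-H(-\Lambda^7-t)$. It is nonincreasing, takes values in $[0,2\Lambda^7]$, vanishes for $t\ge2$, and has slope $-1$ on $[-\Lambda^7,1]$.

Define
$$B=\Lambda^{-4}H\big(\alpha-\varphi(\bar\alpha)\big)+\Lambda^{-8}\Psi(\bar T),$$
$$E=H(T)+\chi(2-T)B+Q(u)-H\big(P(q)-\Lambda^5\big),\qquad f=E-\bar E.\tag{21}$$
Here $\bar E$ is obtained from $E$ by exchanging barred and unbarred quantities. Note that $0\le B\le C/\Lambda$.

**Smoothness.** As a function of $(T,\bar T,\alpha,\bar\alpha)$, the expression (21) has first and second derivatives $\lesssim1$. It is independent of $T$ for $T\le-\Lambda^7-1$, and $T\le12$ everywhere. The same holds for $\bar T$. The terms with $P$ and $\bar P$ have Hessians $\lesssim b$ and $\lesssim a$. So (T1) gives
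$$|\ddot f|\lesssim a\|\dot x\|^2+b\|\dot y\|^2.\tag{22}$$

**The chain property.** Let *column $j$* consist of $u_j,\bar u_j,q_{\cdot j}$ and $\bar q_{\cdot j}$. Suppose that all columns $j\ge j_0$ vanish, where $j_0\le N$. Then $\alpha,\bar\alpha\ge4$, so the terms of (21) containing $\alpha$ and $\bar\alpha$ vanish in a neighbourhood of the point. By (T2) and the form of $Q$ and $P$, the gradient of $f$ vanishes on all columns $j>j_0$.

**The two-sided PL condition.** By symmetry it suffices to fix $y$ and prove that $f-h(y)\lesssim\Gamma^2$, where now
$$\Gamma=\|\nabla_uf\|_1+\|\nabla_{\bar q}f\|\ge|\partial f|.$$
Differentiating (21) gives
$$f_T=\omega+\Lambda^{-8}\chi(2-\bar T)|\Psi'(T)|\quad\text{with }\tfrac12H'(T)\le\omega\le H'(T),$$
$$f_\alpha\ge\Lambda^{-4}\chi(2-T)H'\big(\alpha-\varphi(\bar\alpha)\big).$$
The formula for $-f_{\bar T}\ge0$ is symmetric to the one for $f_T$.

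If $m>10$, then $\Gamma\ge2\sqrt{\Lambda Q}-4\ge\sqrt Q\ge1$. If $\bar P\ge\Lambda^5$, then (T5) gives
$$\Gamma\sqrt{\bar P}\ge\langle\nabla_{\bar q}f,\bar q\rangle\ge|f_{\bar T}|+2\bar P\,H'(\bar P-\Lambda^5).\tag{23}$$
The only unbounded terms of $f(\cdot,y)$ are $Q(u)$ and $H(\bar P-\Lambda^5)$, and both are nonnegative. Hence $h(y)$ is finite and $f-h(y)\lesssim1+\Gamma^2$.

It remains to treat points with $\Gamma\le n^{-C'}$, where the absolute constant $C'$ is as large as we need. At such a point $m\le10$ and $\bar P\le\Lambda^5+1$, so $\bar T\ge-\Lambda^7$. By (T4),
$$\Gamma\ge\frac cnH'(T)+\Lambda^{-4}\chi(2-T)H'\big(\alpha-\varphi(\bar\alpha)\big)+\sqrt Q-2\Lambda^{-8}\,1_{\{T<0,\ \bar T<2,\ m>-R-1\}}.\tag{24}$$
This forces $T<1$, so $\chi(2-T)=1$. Consequently
$$|f_{\bar T}|\ge\tfrac12H'(\bar T)+\Lambda^{-8}|\Psi'(\bar T)|\ge\Lambda^{-8}.$$
Now (23) forces $\bar P<\Lambda^5$. So $\nabla_{\bar q}f=f_{\bar T}\nabla_{\bar q}\bar T$, and (T3) gives
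$$\bar T^*-\bar T\lesssim\Gamma^2.\tag{25}$$
We consider two cases.

1. *$\bar\alpha\ge3$.* Then $\bar T^*\ge2.8$, and $\bar T\ge2$ by (25). Omit from $f$ the two terms that depend only on $y$. At our point what remains is
$$H(T)+\Lambda^{-4}H\big(\alpha-\varphi(\bar\alpha)\big)+Q(u)-H(\bar T).$$
The indicator in (24) vanishes, so the first three terms are $\lesssim\Gamma^2$. At an arbitrary $x$, what remains of $f$ is at least $-H(\bar T)-\chi(2-\bar T)\bar B\ge-H(\bar T^*)$. Together with (25), this gives $f-h(y)\lesssim\Gamma^2$.

2. *$\bar\alpha<3$.* Then $\varphi(\bar\alpha)=-R-2$. If $m>-R-1$, then (24) gives $\Gamma\ge\Lambda^{-4}-2\Lambda^{-8}$, which is excluded. So $m\le-R-1$, and (24) gives $H(\alpha+R+2)\lesssim\Gamma^2$.

   On $\{m\le-R-1\}$ the quantities $T$, $Q$ and $\varphi(\alpha)$ do not depend on $u$. Let $u_\infty=(R+8)\mathbf1$, and let $\bar q^*$ maximize $\bar T$. By (T5), $\bar P(\bar q^*)<\Lambda^5$. Put $h_0=f((u_\infty,\bar q^*),y)$. Since $-2\le f_{\bar T}\le0$, estimate (25) gives
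$$0\le f-h_0\lesssim\Gamma^2.$$
The function $f(\cdot,y)$ has a Lipschitz gradient and is bounded below, so $\Gamma\to0$ along any minimizing sequence. The last display therefore applies along such a sequence, and $h(y)=h_0$.

Thus $f$ satisfies (1) with $\mu_1,\mu_2\gtrsim1$.

**Values.** If $u_N=0$, then $T^*(u)\ge3.9$. Taking $\bar u=u_\infty$ and $q$ maximizing $T$ gives $g(x)\ge3.3$. Taking $x=(u_\infty,0)$ gives $g^*\le0.1$. Also $g(0)\le4.7$ and $h(0)\ge-4.7$. Hence $0<\Delta\le9.4$, and
$$u_N=0\ \Longrightarrow\ g(x)-g^*\ge\Delta/3.\tag{26}$$

## 6. Final estimates

### 6.1. Theorem 1

> **Theorem 1.** Let $X,Y$ be any finite-dimensional normed spaces, let $f$ satisfy (1) and (2), and let $0<\varepsilon\le\Delta$. The method (3) with the rules (4) and (5) stops after at most
> $$250\,\kappa_1\kappa_2^2\big(\ln(\Delta/\varepsilon)+2\big)$$
> steps, at a point with $g(x)-h(y)\le\varepsilon$. After exchanging the players if necessary, $\kappa_1\kappa_2^2$ may be replaced by $\kappa_1\kappa_2\kappa$.

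By (7), each step before termination lowers $U\ge0$ by at least $\max(\varepsilon,\frac45U)/(200\kappa_1\kappa_2^2)$. Initially $U\le\frac54\Delta$, and the bound follows. The duality gap is symmetric in the two players, which gives the last statement. ∎

### 6.2. Theorem 2

> **Theorem 2.** There is an absolute constant $C$ with the following property. Let $\kappa_1,\kappa_2\ge2$, put $\mathcal L=(C\ln(\kappa_1\kappa_2))^C$, and suppose that $\kappa\ge\mathcal L^2$ and $d\ge(\kappa_1\kappa_2\kappa)^2$. Let each of $X,Y$ be either $\ell_\infty^d$ or the space of $d\times d$ matrices with the spectral norm. Let $L,\Delta>0$, and consider any deterministic method that makes at most
> $$\kappa_1\kappa_2\kappa/\mathcal L^4$$
> queries. Then there is a function $f$ satisfying (1) and (2), with $\mu_i=L/\kappa_i$ and initial gap $\Delta$, on which the output $\hat x$ has $g(\hat x)-g^*\ge\Delta/3$.

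Let $a$ and $b$ be the largest powers of two not exceeding $\kappa_1/\mathcal L$ and $\kappa_2/\mathcal L$. For large $C$, the number $N=ab\min(a,b)$ exceeds both the number of queries and the absolute constant required in Section 5.

Take the function (21). By (22), there is an absolute $C_1$ such that multiplying its arguments by $\sqrt{L/(n^{C_1}a)}$ and $\sqrt{L/(n^{C_1}b)}$ gives a function satisfying (2). Its PL constants are $\gtrsim L/a$ and $\gtrsim L/b$. For large $C$ they are at least $4\mu_1$ and $4\mu_2$. The substitution $s^2f(x/s,y/s)$ preserves these constants, and we use it to make the initial gap equal to $\Delta$.

Next we hide the coordinates. Replace each scalar variable by a block of $N+1$ variables. Give the enlarged $u$ and $\bar u$ the max norm, and the enlarged $q$ and $\bar q$ the Euclidean norm. The original scalar is recovered from its block by a linear functional of dual norm one, to be chosen below. For every choice of these functionals, the recovery map has an isometric adjoint.

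For every $k$, the space $\ell_1^{C_2k}$ contains a subspace $2$-isomorphic to $\ell_2^k$, with $C_2$ absolute [12]. The enlarged spaces have dimension $\lesssim N^2$. So there are admissible maps from $X$ and $Y$ onto them, which we fix in advance. By Example 3, every choice of functionals gives a function on $X\times Y$ in the required class.

We choose the functionals while the method runs. When the $j$-th query is made, choose the functionals of column $j$ so that they annihilate the corresponding blocks of the first $j$ queries. This is possible because the blocks have dimension $N+1$.

The functionals of later columns will annihilate these queries too. So the $j$-th query has all columns $j,\dots,N$ equal to zero. By the chain property, the answer to it depends only on functionals already chosen. The answers are therefore consistent with the final function.

Treat the output as one more query, and add zero queries until there are $N$ in all. Then the output has $u_N=0$, and (26) completes the proof. ∎

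### 6.3. Theorem 3

> **Theorem 3.** Consider the functions that satisfy (2), the second inequality in (1), and the bounds $g(0)-g^*\le\Delta$ and $g(0)-f(0,0)\le\Delta$. In any norms, a point with $\|\nabla g(\hat x)\|_*\le\varepsilon$ can be found with $O(1+\kappa_2^2L\Delta/\varepsilon^2)$ queries.
>
> Put $\kappa_1=L\Delta/(2\varepsilon^2)$. Suppose that $\kappa_1\ge\kappa_2$ and that $\kappa_1,\kappa_2,X,Y$ satisfy the assumptions of Theorem 2. Then every deterministic method needs more than $\kappa_2^2L\Delta/(2\varepsilon^2\mathcal L^4)$ queries in the worst case.

An inner step has length $G_y/L$ and lowers $\sqrt{g-f}$ by at least $\sqrt{2\mu_2}\,G_y/(4L)$. So repeated inner steps converge to a maximizer $y^*$ within distance $2G_y/\mu_2$ of $y$.

By [4, Lemma A.5], $g$ is differentiable and $\nabla g(x)=\nabla_xf(x,y^*)$ for any maximizer $y^*$. This statement does not depend on the choice of norms. Hence $\|\nabla g(x)\|_*\le G_x+2\kappa_2G_y$.

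By (4) and (6), each step lowers $U$ by at least $c(G_x+2\kappa_2G_y)^2/(L\kappa_2^2)$. Stopping when $G_x+2\kappa_2G_y\le\varepsilon$ therefore gives the upper bound.

For the lower bound, take the function from Theorem 2, which has $\mu_1=2\varepsilon^2/\Delta$. At the output,
$$\|\nabla g(\hat x)\|_*^2\ge2\mu_1\big(g(\hat x)-g^*\big)\ge\tfrac43\varepsilon^2.\qquad∎$$

## 7. Discussion

The table compares the estimates for $\kappa_1\ge\kappa_2$, with logarithms omitted. The last column refers to deterministic methods under the assumptions of Theorems 2 and 3.

| Problem | Euclidean norm | Max or spectral norm |
|---|---|---|
| Two-sided PL | at most $\kappa_1\kappa_2$ [5] | $\kappa_1\kappa_2^2$, tight |
| One-sided PL | $\kappa_2L\Delta/\varepsilon^2$, tight [6, 9] | $\kappa_2^2L\Delta/\varepsilon^2$, tight |

Theorem 2 concerns a constant reduction of the error. We do not prove that the factor $\ln(\Delta/\varepsilon)$ in Theorem 1 is necessary, and we have not optimized the power of the logarithm in $\mathcal L$. The lower bounds do not cover randomized methods or low dimensions.
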